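# One Martingale Suffices for Distributed Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed contextual linear bandit, agents observe contexts and act, while a remote learner learns from their messages. Hanna, Yang and Fragouli showed that regret $O(d\sqrt{T\log T})$ is achievable with $0$ bits per context when the context distribution is known, and with about $5d$ bits when it is unknown but sufficiently diverse. We give short, self-contained proofs of both of their theorems. Each proof uses a single martingale. The main gain is for unknown distributions, where one norm bound replaces six entrywise concentration arguments, under a weaker diversity assumption. We also repair a small error in the original codebook.

## I. Introduction

Contextual linear bandits model repeated decisions whose rewards depend linearly on side information. When decisions are made on remote devices, reporting that information can dominate the cost of learning.

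Hanna, Yang and Fragouli [1] studied a version in which each agent acts once and sends one message to a central learner. They gave one algorithm for known context distributions and another for unknown ones. Their analyses separate the sources of error and control each one in turn. This paper asks: *is that separation needed?*

It is not. In both cases, the object of interest is a sum of bounded terms whose conditional means can be written down directly. Our contributions are the following.

**1.** For known distributions [1, Theorem 1], we compare the regret with the sum of its conditional means. This takes one martingale instead of two. The original proof is already short, so the gain here is modest.

**2.** For unknown distributions [1, Theorem 2], we treat the learner's entire state as one $d\times(d+1)$ matrix. Its increments have Frobenius norm bounded by an absolute constant, so one martingale controls both the invertibility of the least-squares system and the error of its solution. The proof in [1] instead expands the error into six martingales, bounds each entry by entry, and reassembles the norms. We need no such expansion, no union bound over coordinates, and no separate initial phase. The only concentration inequality we use is proved below in a few lines.

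One clause of [1, Theorem 2], that the quantized context always lies in the codebook, is false for some non-square $d$ (Example 1). It can be repaired by rounding $\sqrt d$ down, or by slightly enlarging the codebook. We prove the theorem for both repairs, with no loss in bits, regret or probability. All comparisons refer to the June 2022 arXiv text of [1].

**Related Work and Distinction.** The algorithms are those of [1]. Their reduction for known distributions was developed further in [2] and extended to Markovian contexts in [3]. We know of no other proof of the theorem for unknown distributions.

Bounding greedy regret through estimation error and a smallest eigenvalue is standard [4], [5], and is also the plan in [1]. So is comparing least-squares statistics with their means; see, e.g., [6]. Apart from [1], the closest analysis is that of Han et al. [7], whose greedy learner receives unbiased versions of $xx^\top$ and $rx$. They use Gaussian privacy noise and shift the Gram matrix to keep it positive definite. Hill and Slawski [8] study offline regression with separately quantized squares, through an unbiased estimating equation. That a grid of mesh $1/\sqrt d$ gives bounded Euclidean error with $O(d)$ bits is familiar from QSGD [9].

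Lemma 1 is a special case of an inequality of Pinelis [10, Theorem 3.5]. Its proof here combines his hyperbolic-cosine potential with Hoeffding's chord argument [11]. We claim none of these tools as new. Our contribution is the short route from them to the theorems of [1].

**Paper organization.** Section II gives the model and the concentration lemma. Sections III and IV treat known and unknown distributions. The complete proofs of the theorems are in Appendices A and B.

## II. Notation and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the *Frobenius* norm of a matrix. The latter dominates the spectral norm. The matrix $[V\mid u]$ is $V$ with the column $u$ appended, and $V^{-1}$ means the pseudo-inverse if $V$ is singular. Squares, absolute values and signs of vectors are taken coordinatewise, with $\operatorname{sign}(0)=1$. We let $\mathbb N=\{0,1,\dots\}$.

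**Contextual Linear Bandits.** In round $t=1,\dots,T$, an agent sees a context $\{X_{t,a}\}_{a\in\mathcal A}$ of vectors in $\mathbb R^d$. She picks $a_t$ and earns
$$r_t=\langle X_{t,a_t},\theta_\star\rangle+\eta_t,$$
where $\theta_\star$ is an unknown element of a known set $\Theta$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_a\langle X_{t,a},\theta_\star\rangle-\langle X_{t,a_t},\theta_\star\rangle\Big).$$

Let $\mathcal G_t$ be generated by the learner's random seed and everything up to the end of round $t$, including quantizer coins. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. The context of round $t$ is drawn from a fixed distribution, independently of $\mathcal G_{t-1}$. The noise $\eta_t$ has mean zero given $\mathcal G_{t-1}$ and that context.

**Assumption 1.** For all $t$ and $a$, we have $\|X_{t,a}\|\le1$, $\|\theta_\star\|\le1$ and $r_t\in[0,1]$.

As is implicit in [1], maxima are attained, ties are broken by a fixed rule, and all selections are measurable. Let $Y_t(\theta)$ be the vector $X_{t,a}$ that maximizes $\langle X_{t,a},\theta\rangle$. Playing it incurs regret
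$$\Delta_t(\theta)=\langle Y_t(\theta_\star)-Y_t(\theta),\theta_\star\rangle .$$
Since $\langle Y_t(\theta_\star)-Y_t(\theta),\theta\rangle\le0$, the Cauchy–Schwarz inequality gives
$$0\le\Delta_t(\theta)\le2\min\{1,\|\theta-\theta_\star\|\}.\tag{1}$$

**Memoryless Distributed Setting.** Each round has a new agent. The learner sends her a parameter vector at no cost. After acting, she returns $B_t$ bits, which are all that the learner observes.

**Stochastic Quantizer (SQ).** For an integer $\ell\ge 1$ and $x\in[0,\ell]$, $\mathrm{SQ}_\ell(x)$ equals $\lfloor x\rfloor+1$ with probability $x-\lfloor x\rfloor$, and $\lfloor x\rfloor$ otherwise. For $x\in[-w,w]$, $\mathrm{SQ}_1^{[-w,w]}(x)$ equals $\pm w$ with probability $(1\pm x/w)/2$. Both have mean $x$. Every call, and every coordinate, uses a fresh coin.

**Concentration.** The following bound does not depend on the dimension, so it applies to numbers and matrices alike.

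**Lemma 1** (Pinelis). *Let $M_0=0,M_1,\dots$ be a martingale in a Euclidean space, with $\|M_i-M_{i-1}\|\le b$. For each $t\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$\|M_t\|\le b\sqrt{2t\log(2/\delta)}.$$

**Proof.** Rescale so that $b=1$, and fix $s>0$. The function $f(w)=\cosh(s\sqrt w)$ is a power series in $w$ with positive coefficients, so it is increasing and convex on $[0,\infty)$. With $\rho=\|M_{i-1}\|$,
$$\|M_i\|^2\le W:=\rho^2+1+2\langle M_{i-1},M_i-M_{i-1}\rangle .$$
The variable $W$ lies in $[(\rho-1)^2,(\rho+1)^2]$, and its conditional mean is the midpoint of this interval. Bounding $f$ by its chord gives
$$\mathbb E_{i-1}\cosh(s\|M_i\|)\le\frac{\cosh(s\rho-s)+\cosh(s\rho+s)}2=\cosh(s\rho)\cosh s .$$
Hence $\mathbb E\cosh(s\|M_t\|)\le(\cosh s)^t\le e^{ts^2/2}$. Markov's inequality with $s=r/t$ yields $\mathbb P(\|M_t\|>r)\le2e^{-r^2/(2t)}$. $\square$

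## III. Known Context Distribution

**Main Idea.** The reduction of [1] replaces each greedy policy by its mean feature vector. We apply the same averaging directly to the regret of one round.

**Algorithm Operation.** Define
$$X^\star(\theta)=\mathbb E\,Y_1(\theta),\qquad \mathcal X=\{X^\star(\theta):\theta\in\Theta\}.$$
Let $\Lambda$ be any linear bandit algorithm for the fixed action set $\mathcal X$. If it selects $x_1,\dots,x_T$, its regret is
$$R_T(\Lambda)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\langle x,\theta_\star\rangle-\langle x_t,\theta_\star\rangle\Big).$$

> **Algorithm 1** [1]. For $t=1,\dots,T$:
> 1. $\Lambda$ selects $x_t\in\mathcal X$. The learner sends some $\hat\theta_t\in\Theta$ with $X^\star(\hat\theta_t)=x_t$.
> 2. The agent plays $Y_t(\hat\theta_t)$ and returns $\hat r_t=\mathrm{SQ}_1(r_t)$.
> 3. The learner passes $\hat r_t$ to $\Lambda$ as the reward of $x_t$.

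**Theorem 1.** *Algorithm 1 sends one bit for each reward and none for the context. Under Assumption 1, $\Lambda$ faces a Bernoulli linear bandit with parameter $\theta_\star$, and with probability at least $1-1/T$,*
$$|R_T-R_T(\Lambda)|\le2\sqrt{2T\log(2T)} .$$

In particular, a guarantee of $O(d\sqrt{T\log T})$ for $\Lambda$ carries over to Algorithm 1.

**Proof Outline.** The $t$-th term of $R_T(\Lambda)$ is the conditional mean of the $t$-th term of $R_T$, so Lemma 1 applies to their difference. See Appendix A.

## IV. Unknown Context Distribution

**Main Idea.** The learner stores a matrix $\tilde V_t$ and a vector $u_t$, and solves $\tilde V_t\theta=u_t$. If every update were replaced by its conditional mean, this system would be positive definite and its solution would be exactly $\theta_\star$. It therefore suffices to bound one distance, between the actual system and the averaged one.

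**Quantization Scheme.** The agent rounds her feature vector to a grid of mesh $1/m$. Rounding biases the diagonal of its outer product, so she also sends one correction bit per coordinate. In [1], $m=\lceil\sqrt d\rceil$, and the rounded magnitudes are indexed in $\{z\in\mathbb N^d:\|z\|_1\le2d\}$. These two choices are not quite compatible.

**Example 1.** Let $d=5$, so that $m=3$. The vector $y=(0.7,0.35,0.35,0.35,0.35)$ has $\|y\|^2=0.98$. With positive probability, $\mathrm{SQ}_3(3y)=(3,2,2,2,2)$, whose entries sum to $11>2d$.

We therefore take
$$m\in\{\lfloor\sqrt d\rfloor,\lceil\sqrt d\rceil\},\qquad L=\max\{2d,\lfloor d+m\sqrt d\rfloor\},\qquad \mathcal Q=\{z\in\mathbb N^d:\|z\|_1\le L\}.$$
Rounding down gives exactly the codebook of [1]. Rounding up gives exactly the quantizers, estimates and actions of [1], and supplies the missing codewords. For square $d$, nothing changes.

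> **Algorithm 2** [1]. Start with $\hat\theta_0=0$, $\tilde V_0=0$, $u_0=0$. For $t=1,\dots,T$:
> 1. The agent receives $\hat\theta_{t-1}$, plays $y_t=Y_t(\hat\theta_{t-1})$ and observes $r_t$.
> 2. She computes $X_t=\mathrm{SQ}_m(m|y_t|)$ and the coordinatewise product $\hat X_t=\operatorname{sign}(y_t)X_t/m$.
> 3. She computes $e_t=\mathrm{SQ}_1^{[-3/m,3/m]}(y_t^2-\hat X_t^2)$ and $\hat r_t=\mathrm{SQ}_1(r_t)$.
> 4. She sends $\operatorname{sign}(y_t)$, $e_t$, $\hat r_t$ and the index of $X_t$ in $\mathcal Q$.
> 5. The learner sets $\tilde V_t=\tilde V_{t-1}+\hat X_t\hat X_t^\top+\operatorname{diag}(e_t)$, $\;u_t=u_{t-1}+\hat r_t\hat X_t$ and $\hat\theta_t=\tilde V_t^{-1}u_t$.

In [1], the update is written as replacing the diagonal of $\hat X_t\hat X_t^\top$ by $\hat X_t^2$ plus the correction. This is the same as step 5.

**Algorithm Performance.** We need the following diversity condition.

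**Assumption 2.** There are constants $c,c'>0$ such that, for each fixed $\theta\in\mathbb R^d$, with probability at least $1-c'/T$,
$$\sum_{t=1}^TY_t(\theta)Y_t(\theta)^\top\succeq\frac{cT}{d}I .$$

This is implied by [1, Assumption 2], which requires the corresponding bound for every history-dependent sequence of parameters and every partial sum. The weakening matters, because a sum of fewer than $d$ rank-one matrices is singular.

**Theorem 2.** *Under Assumption 1, for either choice of $m$, Algorithm 2 always has $X_t\in\mathcal Q$ and $B_t\le5d+1$. If Assumption 2 also holds, then with probability at least $1-1/T$,*
$$R_T\le2+4c'+\frac{960}{c}\,d\sqrt{T\log(2T)}=O(d\sqrt{T\log T}).$$

The bit count is below the bound $1+\log_2(2d+1)+5.03d$ of [1]. We have not optimized the constants in the regret.

**Proof Outline.** Subtracting conditional means from the increments of $[\tilde V_t\mid u_t]$ leaves a martingale $M_t$ with increments of norm at most $20$. The regret in round $t+1$ is $O(d\|M_t\|/t)$, whether or not $\tilde V_t$ is invertible. We apply Lemma 1 and sum over $t$. See Appendix B.

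**Remark 1.** For expected regret, even Lemma 1 is unnecessary. Orthogonality of martingale increments gives $\mathbb E\|M_t\|\le20\sqrt t$. Inequality (4) below then yields $\mathbb ER_T\le2+4c'+(480/c)\,d\sqrt T$, with no logarithm.

**Remark 2.** The argument also applies without independence across rounds. Add the context of round $t$ to $\mathcal G_{t-1}$. Then (3) holds with $y_ty_t^\top$ in place of $\Sigma(\hat\theta_{t-1})$, and $\bar V_t$ becomes $\sum_{i\le t}y_iy_i^\top$. Outside an event of probability $1/T$, the same regret bound, increased by $2t_0$, holds whenever this matrix dominates $(ct/d)I$ for all $t_0\le t\le T$.

## Appendix A. Proof for Section III: Known Context Distribution

**Proof of Theorem 1.** The only message is the bit $\hat r_t$. The parameter $\hat\theta_t$ is $\mathcal G_{t-1}$-measurable and the new context is independent of $\mathcal G_{t-1}$, so
$$\mathbb E_{t-1}Y_t(\hat\theta_t)=X^\star(\hat\theta_t)=x_t.$$
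Thus, given the past, $\hat r_t$ is Bernoulli with mean $\langle x_t,\theta_\star\rangle$.

By (1), $\langle X^\star(\theta_\star)-X^\star(\theta),\theta_\star\rangle=\mathbb E\Delta_1(\theta)\ge0$ for every $\theta$. Hence $X^\star(\theta_\star)$ is a best action in $\mathcal X$, and
$$R_T-R_T(\Lambda)=\sum_{t=1}^T\Big(\Delta_t(\hat\theta_t)-\mathbb E_{t-1}\Delta_t(\hat\theta_t)\Big).$$
By (1), these martingale increments lie in $[-2,2]$. Apply Lemma 1 with $b=2$ and $\delta=1/T$. $\square$

## Appendix B. Proof for Section IV: Unknown Context Distribution

**Proof of Theorem 2.**

*The message.* Both choices of $m$ satisfy $\sqrt d/2\le m\le\sqrt{2d}$. The upper bound follows from $d\ge(m-1)^2+1\ge m^2/2$.

Corresponding coordinates of $y_t$ and $\hat X_t$ lie in $[-1,1]$ and differ by at most $1/m$. Their squares therefore differ by at most $2/m$, so $e_t$ is well defined. Also,
$$\|X_t\|_1\le d+m\|y_t\|_1\le d+m\sqrt d,$$
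so $X_t\in\mathcal Q$. Since $\binom{L+d}{d}(1/3)^d(2/3)^L\le1$ and $L\le(1+\sqrt2)d$,
$$|\mathcal Q|=\binom{L+d}{d}\le\Big(3\,(3/2)^{1+\sqrt2}\Big)^d=(7.98\ldots)^d<2^{3d}.$$
The index takes at most $3d$ bits, and the signs, corrections and reward take $2d+1$. Hence $B_t\le5d+1$.

*The martingale.* If $T<2c'$, then $R_T\le2T<4c'$ and we are done. Otherwise the event in Assumption 2 has probability at least $1/2$. The sum there is always positive semidefinite, so taking its expectation gives
$$\Sigma(\theta):=\mathbb E\big[Y_1(\theta)Y_1(\theta)^\top\big]\succeq\lambda I\quad\text{for all }\theta,\qquad\lambda:=\frac c{2d}.\tag{2}$$

In round $t$, the state $[\tilde V_t\mid u_t]$ increases by
$$Z_t=\big[\hat X_t\hat X_t^\top+\operatorname{diag}(e_t)\;\big|\;\hat r_t\hat X_t\big].$$
Averaging over this round's coins turns $Z_t$ into $[y_ty_t^\top\mid r_ty_t]$. On the diagonal, this is the definition of $e_t$. Every other entry is a product of two independent unbiased roundings. Averaging further over the noise and the context gives
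$$\mathbb E_{t-1}Z_t=\Sigma(\hat\theta_{t-1})\,[I\mid\theta_\star].\tag{3}$$
Put $\bar V_t=\sum_{i\le t}\Sigma(\hat\theta_{i-1})$, so that $\bar V_t\succeq\lambda tI$ by (2). By (3),
$$M_t=\big[\tilde V_t-\bar V_t\;\big|\;u_t-\bar V_t\theta_\star\big]$$
is a martingale.

We have $\|\hat X_t\|\le1+\sqrt d/m\le3$ and $\|e_t\|=3\sqrt d/m\le6$, so $\|Z_t\|\le9+6+3=18$. Also $\|\mathbb E_{t-1}Z_t\|\le2$, because $\|[y_ty_t^\top\mid r_ty_t]\|\le2$. The increments of $M_t$ therefore have norm at most $20$.

*The regret.* We claim that, for $1\le t<T$,
$$\Delta_{t+1}(\hat\theta_t)\le\frac{6\|M_t\|}{\lambda t}.\tag{4}$$
If $\|M_t\|>\lambda t/2$, the right side exceeds $2$, and (1) proves the claim. Otherwise $\|\tilde V_t-\bar V_t\|\le\lambda t/2$, so the symmetric matrix $\tilde V_t$ satisfies $\tilde V_t\succeq(\lambda t/2)I$. Then
$$\|\hat\theta_t-\theta_\star\|=\big\|\tilde V_t^{-1}(u_t-\tilde V_t\theta_\star)\big\|=\left\|\tilde V_t^{-1}M_t\begin{pmatrix}-\theta_\star\\1\end{pmatrix}\right\|\le\frac{2\sqrt2\,\|M_t\|}{\lambda t},$$
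and (1) again gives (4).

Apply Lemma 1 with $b=20$ and $\delta=1/T^2$, and take a union bound over $t$. With probability at least $1-1/T$, we have $\|M_t\|\le40\sqrt{t\log(2T)}$ for all $t<T$. The first round costs at most $2$, so on this event
$$R_T\le2+\frac{240\sqrt{\log(2T)}}{\lambda}\sum_{t=1}^{T-1}\frac1{\sqrt t}\le2+\frac{960}{c}\,d\sqrt{T\log(2T)}.\qquad\square$$
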